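# Sharing a Random Polynomial Decoder across Unknown Rotations: A Polynomial-Time Federated Algorithm and a Matching Low-Degree Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

One approach to personalized federated learning gives each client its own encoder and lets all clients share a decoder. We study how much local data this saves when computation is limited. In our model, inputs are standard Gaussian in dimension $d$ and the encoders are unknown rotations. The decoder is a Gaussian random polynomial of any fixed degree $K\ge3$ with nonzero linear and quadratic parts. Each client also has a concept shift of size $\delta$. Let $k$ be the first degree above two that is present, and put
$$n_*=\max\{d^{3-2/k},\ \delta^{2k-2}d^k\}.$$
Suppose that $\delta$ is polynomially small and that the number of clients is a large enough polynomial in $d$. Then a one-round, polynomial-time algorithm attains vanishing prediction error from $n_*\,\mathrm{polylog}(d)$ samples per client. Local training needs order $d^K$. When $k=3$ and $\delta\le d^{-1/6}$, we have $n_*=d^{7/3}$ for every $K$. Polynomially below $n_*$, low-degree estimators cannot recover the encoder, even if they know the decoder and may process its linear and quadratic parts without restriction.

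**KEYWORDS:** Computational threshold; Concept shift; Covariate shift; Low-degree polynomials; Random matrices

## 1. Introduction

Devices in a federated system often measure the same phenomenon in different coordinates. Averaging their models then erases the structure they have in common. Shi and Al Kontar (2023) illustrate this with phase-shifted sine curves, whose best global fit is zero. Their method, `PFL-DA`, assigns each client an encoder to absorb the covariate shift. It then ties the clients' decoders to a shared one, leaving room for a concept shift.

The appeal of this design is that a client should need only enough data to find its coordinates, however complicated the shared function is. The convergence theorem for `PFL-DA` concerns stationary points and does not settle this. In the sine example the encoder is one number, so it can be found by search. A linear encoder in dimension $d$ has order $d^2$ parameters, and search is no longer possible. There is also a circularity: clients must be aligned before their data can be pooled, yet none of them can estimate the function to which they should align.

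This article resolves both difficulties for orthogonal encoders and Gaussian random polynomial decoders. The required sample size is neither the $d^2$ parameters of the encoder nor the $d^K$ parameters of the decoder.

The reason, informally, is as follows. With $n$ samples, a client can match the spectrum of its quadratic part to that of the decoder only at the resolution of $B\approx\min\{n/d^2,\delta^{-2}\}$ bands. The linear part supplies one matched direction in each band. This is a vanishing fraction of the encoder, but it multiplies the effective sample size for the degree-$k$ part by $B^{k-1}$. Alignment therefore succeeds once $nB^{k-1}$ exceeds $d^k$, which is the condition $n\gtrsim n_*$.

Our contributions, all for the model of Section 2, are these.

- **Learning the decoder.** If $\delta\le d^{-\varepsilon}$, polynomially many clients with $d^{2+\varepsilon}$ samples each recover the decoder up to rotation, in one round and in polynomial time.
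- **Personalizing it.** Under the same condition on $\delta$, a client with $n_*\,\mathrm{polylog}(d)$ samples then recovers its encoder and its regression function in polynomial time.
- **A barrier at the same exponent.** With $d^{-\varepsilon}n_*$ samples, low-degree estimators of a uniformly random encoder are asymptotically no better than zero.
- **A separation.** Local training, and any personalization of the population FedAverage model, need order $d^K$ samples.

Section 1.1 reviews earlier work. Section 2 gives the model and algorithms, Section 3 states the results, and Section 4 concludes. The theorems are proved in the supplementary materials.

### 1.1. Related Work

**Shared representations.** Most statistical theory treats the opposite architecture, with a shared encoder and personal heads (Collins et al. 2021; Aliakbarpour et al. 2024; Niu et al. 2024). There, all clients use the same input coordinates. Personal encoders appear in Liang et al. (2020) and Shi and Al Kontar (2023).

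**Domain adaptation.** Matching input covariances, as in Sun and Saenko (2016), determines a linear encoder only up to rotation. Gulrajani and Hashimoto (2022) study when higher input moments remove this ambiguity. For Gaussian inputs they cannot, and the labels must be used.

**Orthogonal alignment.** Helmer, Hong, and Hong (2026) recover a rotation between exactly known polynomials. Chizewer et al. (2026) give average-case algorithms for tensors that tolerate perturbations small relative to certain eigenvalue gaps. We work at much higher noise. At $n=d^{7/3}$, a client's empirical cubic tensor has correlation only of order $d^{-1/3}$ with the true one.

The spreading of perturbed eigenvectors over a band is well known (Allez and Bouchaud 2014). Our initial matrix $M_0$ adapts the spectral similarity matrix that Fan et al. (2023) use for graph matching. The new algorithmic step is to amplify it through a higher-order tensor.

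**Moments and lower bounds.** Our server uses invariant moments, as in orbit recovery (Bandeira et al. 2023), and Gaussian data fission (Leiner et al. 2025). The lower bound builds on the cumulant method of Schramm and Wein (2022); see also Kunisky, Moore, and Wein (2024). Here the cumulants are taken under a posterior that already contains the spectral information.

## 2. Model Description

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\ell=\log d$. Constants $c,C$ may depend on the fixed parameters but not on $d,n,N,\delta$. "Whp" means with probability tending to one as $d\to\infty$. Running times count real arithmetic operations and eigendecompositions.

### 2.1. The Shared Decoder

Let $h_j(x)\in\mathrm{Sym}^j(\mathbb R^d)$ be the Hermite tensor, normalized so that $\mathbb E\langle S,h_j(x)\rangle^2=\|S\|^2$ for symmetric $S$ and $x\sim\mathcal N(0,I_d)$. The decoder is
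$$g(z)=\sum_{j=1}^K a_jd^{-j/2}\langle T_j,h_j(z)\rangle,\tag{1}$$
where the $T_j$ are independent standard Gaussian vectors in $\mathrm{Sym}^j(\mathbb R^d)$. The degree $K\ge3$ and the weights $a_j\ge0$ are fixed, with $a_1,a_2,a_K>0$. Define
$$k=\min\{j\ge3:a_j>0\},\qquad v=T_1/\sqrt d,\qquad A=\sqrt{2/d}\;T_2 .$$
Thus $A$ is a GOE matrix with off-diagonal variance $1/d$.

### 2.2. Covariate and Concept Shifts

Each of $N$ clients has $n$ independent samples. For client $i$,
$$y=f_i(x)+\tau\xi,\qquad f_i(x)=(g+\delta g_i)(R_i^\top x),\qquad x\sim\mathcal N(0,I_d),\quad \xi\sim\mathcal N(0,1).\tag{2}$$
The encoder $R_i\in O(d)$ is unknown and plays the role of the phase in the sine example. The $g_i$ are independent copies of $g$. The noise level $\tau>0$ is fixed, and $\delta\in[0,1]$ may depend on $d$. The scalars $a_j,\tau,\delta$ are known. Put
$$B_*=\min\{d^{1-2/k},\delta^{-2}\},\qquad n_*=d^kB_*^{1-k}.\tag{3}$$
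This is the $n_*$ of the abstract, and $n_*\ge d^2B_*$.

For a batch $(x_s,y_s)_{s\le m}$, define the design maps $H_j$ and, when $a_j>0$, the empirical coefficients $\hat S_j$:
$$(H_jS)_s=a_jd^{-j/2}\langle S,h_j(x_s)\rangle,\qquad \hat S_j=\frac{d^{j/2}}{a_jm}\sum_s y_sh_j(x_s).$$
Given the decoders, $\hat S_j$ has mean $R_i^{\otimes j}(T_j+\delta T_j')$, where $T_j'$ is the coefficient of $g_i$.

### 2.3. Training Algorithm

All parties share an offset $\omega$, uniform on $[0,1]$. At resolution $\beta$, set $B=\beta/\ell^2$ and divide the line into bands $[(b+\omega)/B,(b+1+\omega)/B)$, $b\in\mathbb Z$. Let $P_b$ be the spectral projection of $A$ on band $b$. Below, $C_1,C_2,L$ are sufficiently large constants.

**Algorithm 1** `bands`$(\beta)$

1. On a batch of size $\lceil d^2\beta\ell^2\rceil$, regress the labels on $(H_1,H_2)$ by least squares. This estimates $(R_iT_1,R_i^{\otimes2}T_2)$. Given the inputs, the error is Gaussian with a computable covariance $\Gamma$ that does not depend on $R_i$.
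2. Set $\sigma^2=C_1/\beta$ and add independent $\mathcal N(0,\sigma^2I-\Gamma)$ noise to obtain $(\hat T_1,\hat T_2)$. If the regression is singular or $\Gamma\not\preceq\sigma^2I$, set both to zero.
3. Return $\hat v=\hat T_1/\sqrt d$ and the band projections $\hat P_b$ of $\hat A=\sqrt{2/d}\,\hat T_2/\sqrt{1+\sigma^2}$.

The server cannot yet align the clients, so they send it statistics that do not depend on their coordinates. For an order-$k$ tensor $S$ with $d\times d^{k-1}$ flattening $S_{(1)}$, write
$$S[F_1,\dots,F_{k-1}]=S_{(1)}(F_1\otimes\cdots\otimes F_{k-1}).$$

**Algorithm 2** `decoder_training`

Every occurrence of a frame or an empirical coefficient below uses its own batches. Let $q$ be the total number of batches, which is a constant.

1. Each client draws independent copies $g^{(1)},\dots,g^{(q)}$ of (1), with average $g^{\rm av}$. It adds $\delta\sqrt q\,(g^{(l)}-g^{\rm av})(x)$ to the labels in batch $l$, and uses $\delta\sqrt q$ in place of $\delta$.
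2. A *level-0 frame* is the matrix with columns $\hat P_b\hat v$, obtained from `bands`$(d^{\varepsilon/2})$, over the bands meeting $[-3,3]$. A *level-$(t+1)$ frame* is $\hat S_k[\hat F^{(1)},\dots,\hat F^{(k-1)}]$, where the arguments are level-$t$ frames.
3. Using level-$L$ frames, the client uploads $\hat F^{(1)\top}\hat F^{(2)}$. It also uploads $(\hat F^{(1)}\otimes\cdots\otimes\hat F^{(j)})^\top\hat S_j$ for each $j$ with $a_j>0$.
4. The server averages and symmetrizes the uploads to obtain $\hat G$ and $\hat U_j$. From the top $d$ eigenpairs $(V,\Lambda)$ of $\hat G$ it forms $W=V\Lambda^{-1/2}$. It broadcasts $\tilde T_j=(W^\top)^{\otimes j}\hat U_j$.

The client then runs the following routine on its original data, with the broadcast coefficients in place of the $T_j$.

**Algorithm 3** `personalize`

1. Run `bands`$(B_*)$. Let $\Pi(M)=\sum_b\hat P_bMP_b$ and $M_0=\Pi(\hat vv^\top)/\|\Pi(\hat vv^\top)\|$.
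2. On a fresh batch of size $\lceil n_*\ell^{C_2}\rceil$, compute a unit top eigenvector $M_1$ of the symmetric form
$$\mathcal L(M,M')=\big\langle\hat S_k,(M\otimes M'\otimes M_0^{\otimes(k-2)})T_k\big\rangle,\qquad M,M'\in\operatorname{range}\Pi .$$
3. On a fresh batch of size $\lfloor n/2\rfloor$, with coefficients $\hat S_j'$, define $M_2$ by $\langle M_2,M\rangle=\langle\hat S_k',(M\otimes M_1^{\otimes(k-1)})T_k\rangle$ for all $M$. Let $\hat R_i$ be an orthogonal matrix nearest to $\operatorname{sign}(\langle M_2,M_0\rangle)M_2$.
4. Return
$$\hat f_i(x)=\sum_{j\le2}a_jd^{-j/2}\langle\hat S_j',h_j(x)\rangle+\sum_{j\ge3}a_jd^{-j/2}\langle T_j,h_j(\hat R_i^\top x)\rangle .$$

All three algorithms run in time polynomial in $d,n,N$.

## 3. Theoretical Analysis

### 3.1. Recovery Guarantees

In this subsection, fix $\varepsilon\in(0,1/3]$ and assume $\delta\le d^{-\varepsilon}$. The encoders are arbitrary deterministic orthogonal matrices.

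**Theorem 3.1.** *For every $\gamma>0$ there is $C$ such that the following holds. If $n\ge d^{2+\varepsilon}$ and $N\ge d^C$, then whp the output of Algorithm 2 satisfies, for some $O\in O(d)$,*
$$\max_{j:\,a_j>0}\|\tilde T_j-(O^\top)^{\otimes j}T_j\|\le d^{-\gamma}.$$

**Theorem 3.2.** *There is $C$ such that, if $n\ge n_*\log^Cd$ and $N\ge d^C$, then Algorithms 2 and 3 give, for each client $i$,*
$$\frac{\|\hat R_i-R_iO\|^2}{d}=O_P\Big(\frac{d^2}{n}+\frac{\log^Cd}{d}\Big),\qquad \|\hat f_i-f_i\|_{L^2}^2=O_P\Big(\frac{d^2}{n}+\delta^2+\frac{\log^Cd}{d}\Big).$$
*The rotation $O$ is common to all clients. If $g$ is given, Algorithm 3 alone satisfies these bounds with $O=I$.*

The first bound shows that the learned features agree across clients. In the second, the sampling term is the parametric rate $d^2/n$ of the encoder. The degree $K$ enters only through constants, logarithmic factors and the number of clients.

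### 3.2. A Matching Low-Degree Bound

Failure of low-degree polynomials is standard evidence of computational hardness. Algorithm 3, however, uses fine spectral projections, which the usual low-degree class need not capture. We therefore enlarge that class.

Consider one client who is given $g$. Say that a possibly randomized matrix estimator $\hat M$ has *degree at most $D$* if either of the following holds:

- Its entries are polynomials of degree at most $D$ in the labels, with coefficients depending arbitrarily on $g$ and the inputs.
- Its entries are polynomials of degree at most $D$ in $(T_3,\dots,T_K)$, with coefficients depending arbitrarily on $T_1,T_2$ and all of the client's data.

If the eigenvector is found by power iteration, Algorithm 3 has the second form with $D=O(\log d)$, apart from normalization, the sign choice and the final rounding.

**Theorem 3.3.** *Let the client's encoder $R$ be uniform on $O(d)$, and let $\delta\in[0,1]$. For every $\varepsilon>0$ there is $c>0$ such that, if $n\le d^{-\varepsilon}n_*$, every estimator of degree at most $d^c$ satisfies*
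$$\mathbb E\|\hat M-R\|^2\ge(1-o(1))\,d .$$

The zero estimator has error $d$. Theorems 3.2 and 3.3 therefore locate the same exponent whenever $\delta$ is polynomially small.

They also show how the two shifts interact. For $k=3$, a concept shift below $d^{-1/6}$ leaves $n_*$ unchanged. A larger one raises it to $\delta^4d^3$, even though its direct contribution to the prediction error still vanishes. Finally, for sample exponents strictly between $2$ and $7/3$, the server can learn the decoder while low-degree clients cannot align with it.

### 3.3. Mathematical Proof of Concept

The sine example has a quantitative analog here. With uniformly random encoders, the population FedAverage solution is the rotation average $\bar g(x)=\mathbb E_Ug(U^\top x)$.

**Proposition 3.4.** *Every estimator based on $\bar g$ and the data of client $i$ satisfies*
$$\mathbb E\|\hat f-f_i\|_{L^2}^2\ge a_K^2\Big(\frac1{K!}-\frac{n+1}{d^K}\Big).$$

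*Proof.* Reveal $R_i$, $g_i$, the inputs, the label noise and all $T_j$ with $j<K$. The labels give $n$ linear functionals of $T_K$. The function $\bar g$ gives at most one more, because the rotation-invariant symmetric tensors of a given order span at most one dimension. So $T_K$ remains standard Gaussian on a subspace of dimension at least $d^K/K!-n-1$. Each such direction contributes $a_K^2d^{-K}$ to the risk. ∎

This covers local training, and also fine-tuning or `Ditto` (Li et al. 2021) based on $\bar g$.

## 4. Conclusion

In the model studied here, a shared decoder lowers the local sample requirement from order $d^K$ to $n_*$, up to logarithms, with polynomial computation and one round of communication. The exponent of $n_*$ is optimal for low-degree recovery of the encoder.

The results use Gaussian inputs and a Gaussian random decoder, and the required number of clients is a large, unoptimized polynomial. The lower bound does not cover all polynomial-time algorithms. Whether the gradient updates of `PFL-DA` reach the same exponent remains open.

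## Supplementary Materials

### A. Preliminaries

Besides Gaussian concentration and Wick's formula, we use four published facts.

**(F1) Hypercontractivity** (Janson 1997). A scalar or vector polynomial $\psi$ of bounded degree in Gaussian variables satisfies $\|\psi\|_{L^p}\le p^C\|\psi\|_{L^2}$ for $p\ge2$.

The decoders have bounded $L^2$ norm whp. Conditionally on such decoders, (F1) and Cauchy–Schwarz give, for every tensor $S$,
$$\mathbb E\,y^2\langle S,h_j(x)\rangle^2\le C\|S\|^2.\tag{4}$$

**(F2) Matrix concentration** (Tropp 2016, Theorem II). For $m$ i.i.d. symmetric matrices $\Xi_s$ of size at most $d^C$,
$$\mathbb E\Big\|\sum_s(\Xi_s-\mathbb E\Xi_s)\Big\|_{\rm op}\le C\sqrt{\ell m\|\mathbb E\Xi_1^2\|_{\rm op}}+C\ell\big(\mathbb E\max_s\|\Xi_s\|_{\rm op}^2\big)^{1/2}.$$

Since $\|h_j(x)\|^2\le C(\|x\|^2+d)^j$, (F1) and (F2) give, for $m\le d^C$,
$$\mathbb E\Big\|\sum_sh_j(x_s)h_j(x_s)^\top-mI\Big\|_{\rm op}\le C\big(\sqrt{\ell md^j}+\ell d^j\big),\qquad \mathbb E\|H_j\|_{\rm op}^2\le C\Big(\frac m{d^j}+\ell\Big).\tag{5}$$
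The first bound also holds for the concatenation $(h_1,h_2)$, with $j=2$.

**(F3) Rigidity** (Erdős, Yau, and Yin 2012, Theorems 2.1 and 2.2). Fix $\zeta>0$. For large $d$, with probability at least $1-d^{-10}$, we have $\|A\|_{\rm op}\le3$, and every interval $I$ contains $d\,\mathrm{sc}(I)\pm d^\zeta$ eigenvalues of $A$. Here $\mathrm{sc}$ is the semicircle law on $[-2,2]$.

**(F4) The Bakry–Émery criterion** (Anderson, Guionnet, and Zeitouni 2010, Section 4.4.2). Give a component of $O(m)$ the Frobenius metric. Suppose that the Hessian of a log-density on it is at most $(m-2)/4-\varrho$, where $\varrho>0$. Then $\mathbb Ee^{\psi-\mathbb E\psi}\le e^{\mathrm{Lip}(\psi)^2/(2\varrho)}$ for every Lipschitz $\psi$.

The next lemma holds uniformly over matrices, so it applies to matrices that depend on the decoder.

**Lemma A.1.** *Let $T,T'$ be independent standard Gaussian vectors in $\mathrm{Sym}^j(\mathbb R^d)$, with $3\le j\le K$. Write $\mathbf M=M_1\otimes\cdots\otimes M_j$ and*
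$$\Theta(M_1,\dots,M_j)=\mathbb E\langle T,\mathbf MT\rangle=\frac1{j!}\sum_{\pi\in S_j}\ \prod_{\text{cycles }(l_1\cdots l_r)\text{ of }\pi}\operatorname{tr}(M_{l_1}\cdots M_{l_r}).$$
*Whp, simultaneously for all $d\times d$ matrices with $\|M_l\|\le1$,*
$$\|(I\otimes M_2\otimes\cdots\otimes M_j)T\|^2\le Cd,\tag{6}$$
$$|\langle T,\mathbf MT\rangle-\Theta(M_1,\dots,M_j)|+|\langle T',\mathbf MT\rangle|\le d\,\ell^{j+1}.\tag{7}$$

For such matrices, a cycle of length at least two contributes a factor of absolute value at most one.

*Proof.* The formula for $\Theta$ holds because the covariance of $T$ is the symmetrization projector.

Let $\iota$ be the maximum of $\|T(\cdot,u_2,\dots,u_j)\|$ over unit vectors. A net of constant mesh gives $\iota\le C\sqrt d$, both whp and in expectation. Singular value decompositions of $M_2,\dots,M_j$ bound the left side of (6) by $\iota^2$.

For (7), let $\mathcal M_r$ be the set of matrices of rank at most $r$ and operator norm at most $r^{-1/2}$. Grouping singular values dyadically writes each $M_l$ as a sum of $O(\ell)$ matrices, one from each $\mathcal M_{2^t}$.

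Consider $M_l\in\mathcal M_{r_l}$, and assume by symmetry that $r_1$ is the largest rank. Given $T$, the variable $\langle T',\mathbf MT\rangle$ is Gaussian with variance at most $\iota^2/r_1$. These tuples have a $d^{-j}$-net of log-cardinality at most $Cdr_1\ell$. The expected maximum over the net is therefore at most $C\iota\sqrt{d\ell}$, and the discretization error has bounded expectation. Summing over the $O(\ell^j)$ choices of ranks gives
$$\mathbb E\sup|\langle T',\mathbf MT\rangle|\le Cd\,\ell^{j+1/2}.$$

The tensors $U,V=(T\pm T')/\sqrt2$ are again independent and standard, and
$$\langle T,\mathbf MT\rangle-\langle T',\mathbf MT'\rangle=\langle U,\mathbf MV\rangle+\langle V,\mathbf MU\rangle .$$
By Jensen's inequality, the first term of (7) obeys the same bound up to a factor of two. Markov's inequality finishes the proof. ∎

**Lemma A.2.** *Run Algorithm 1 with $R_i=I$, $d^{\varepsilon/2}\le\beta\le B_*$, and concept shift at most $C\delta$. Whp:*

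1. *All $P_b$ and $\hat P_b$ have rank at most $Cd/B$, and $\max_b\|P_bv\|^2\le C/B$.*
2. $\sum_b\operatorname{tr}(\hat P_bP_b)=(1-o(1))d$.
3. $\sum_b\|\hat P_b\hat v-P_bv\|^2=o(1)$ *and* $\|v\|=1+o(1)$.

*Proof.* Let $\delta'$ be the concept shift, $m\le d^3$ the batch size, and $H=(H_1,H_2)$. Given the inputs, the regression error is independent of $(T_1,T_2)$ and has covariance
$$\Gamma=\delta'^2I+H^+\Big(\tau^2I+(1+\delta'^2)\sum_{j\ge3}H_jH_j^\top\Big)H^{+\top}.$$
By (5), whp $H^\top H\succeq cmd^{-2}I$ and the middle matrix has norm at most $\ell^2$. Then $\Gamma\preceq(C/\beta)I$, so step 2 succeeds. Condition on such inputs. We have
$$\hat v=v+\sigma z,\qquad \hat A=A\cos\theta+Z\sin\theta,\qquad\theta=\arctan\sigma,$$
where $(z,Z)$ is an independent copy of $(v,A)$. In particular, $\hat A$ is GOE and $v$ is independent of $(A,\hat A)$. Claim 1 follows from (F3) with $\zeta=1/k$ and a chi-square bound.

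For claim 2 we use the Maurey–Pisier interpolation $A_\varphi=A\cos\varphi+Z\sin\varphi$. Its derivative is a GOE matrix independent of $A_\varphi$. Differentiating in the eigenbasis of $A_\varphi$ gives, for $0<t\le\beta$,
$$\mathbb E\Big\|\frac{\partial}{\partial\varphi}e^{\mathrm itA_\varphi}\Big\|^2\le\frac2d\,\mathbb E\sum_{a,a'}\min\Big\{t^2,\frac4{(\lambda_a-\lambda_{a'})^2}\Big\}\le Cdt .$$
The last step uses (F3), by which each interval of length $1/t$ holds at most $Cd/t$ eigenvalues.

Let $(\lambda_{a'},u_{a'})$ and $(\hat\lambda_a,\hat u_a)$ now denote the eigenpairs of $A$ and $\hat A$. Integrating over $\varphi\in[0,\theta]$ yields
$$\mathbb E\sum_{a,a'}\langle\hat u_a,u_{a'}\rangle^2\big(1-\cos t(\hat\lambda_a-\lambda_{a'})\big)=\tfrac12\mathbb E\|e^{\mathrm it\hat A}-e^{\mathrm itA}\|^2\le C\sigma^2dt .$$
Average over $t\in[0,t_0]$, where $t_0=\beta/\ell$. The average of $1-\cos t\Delta$ is at least $1/2$ when $|\Delta|\ge2/t_0$. So pairs of eigenvalues at least $2/t_0$ apart carry expected weight at most $Cd/\ell$.

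Any closer pair is separated by the random grid with probability at most $2B/t_0=2/\ell$. The weights $\langle\hat u_a,u_{a'}\rangle^2$ sum to $d$, so
$$\mathbb E\Big[d-\sum_b\operatorname{tr}(\hat P_bP_b)\Big]\le Cd/\ell .$$
This proves claim 2. It also gives $\mathbb E\sum_b\|(\hat P_b-P_b)v\|^2\le C/\ell$, and claim 3 follows because $\sigma\to0$. ∎

### B. Proof of Theorem 3.1

**Step 1: The means of the uploads.** The Gaussian functions
$$g_i(R_i^\top\cdot)+\sqrt q\,(g^{(l)}-g^{\rm av}),\qquad l=1,\dots,q,$$
have cross-covariances $1+(q\mathbf 1_{l=l'}-1)=q\mathbf 1_{l=l'}$ times the covariance of $g$. They are therefore independent. Given $g$, the modified batches are independent samples from (2) with concept shift $\delta\sqrt q$.

Condition on $(g,\omega)$. By rotation equivariance, a level-0 frame has mean $R_iF_0$, where $F_0$ does not depend on $i$. By independence and multilinearity, a level-$t$ frame has mean $R_iF_t$, where
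$$F_{t+1}=T_k[F_t,\dots,F_t].$$
The uploads thus have means $F_L^\top F_L$ and $(F_L^\top)^{\otimes j}T_j$.

The conditional second moments of $\hat v$ and $\hat S_j$ are at most $d^C$ whp, so the same holds for the uploads. Clients are conditionally independent. By Chebyshev's inequality, the server's averages have error at most $d^C/\sqrt N$ whp.

**Step 2: The first frame.** Say that $F$ *covers $r$ dimensions* if $FF^\top\succeq d^{-C}P_U$ for some $r$-dimensional subspace $U$.

Let $V_0$ have columns $P_bv$, over the bands meeting $[-3,3]$. For $R_i=I$, Lemma A.2 shows that the distance from a level-0 frame to $V_0$ tends to zero in probability. This distance is bounded in $L^2$, so it tends to zero in $L^1$. Jensen's inequality then gives $\|F_0-V_0\|=o(1)$ whp.

The columns of $V_0$ are orthogonal. Their squared norms are at most $C/B$ and sum to $1+o(1)$. Hence $F_0$ is at distance at least $1/2$ from every matrix of rank $\lfloor cB\rfloor$. Its next singular value is then at least $1/(2\sqrt d)$, so $F_0$ covers at least $d^{\varepsilon/3}$ dimensions.

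**Step 3: Expansion.** We claim that whp
$$\|(P_V\otimes P_U^{\otimes(k-1)})T_k\|\ge1\tag{8}$$
for all subspaces $U,V$ whose dimensions $r,s$ satisfy
$$sr^2\ge d\ell^2\big(1+\min\{r,d-r\}+\min\{s,d-s\}\big).\tag{9}$$

For fixed $U,V$, the left side of (8) is 1-Lipschitz in $T_k$. Its second moment is $\Theta(P_V,P_U,\dots,P_U)\ge sr^{k-1}/k!$, because every term of $\Theta$ is nonnegative. It therefore exceeds $2$ except with probability $e^{-csr^2}$. The pairs $(P_U,P_V)$ have a $d^{-k}$-net of log-cardinality at most $Cd\ell(\min\{r,d-r\}+\min\{s,d-s\})$. A union bound, together with $\|T_k\|\le Cd^{k/2}$, proves the claim.

By (8), the matrix $(T_k)_{(1)}P_U^{\otimes(k-1)}$ has at least $d-s+1$ singular values that are at least $d^{-1/2}$. Moreover,
$$F_{t+1}F_{t+1}^\top=(T_k)_{(1)}(F_tF_t^\top)^{\otimes(k-1)}(T_k)_{(1)}^\top .$$
So if $F_t$ covers $r$ dimensions and (9) holds, then $F_{t+1}$ covers $d-s+1$, with a larger $C$. For large $d$, condition (9) holds in each of these cases:

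- $d^{\varepsilon/3}\le r\le d^{0.6}$ and $s=d-\lceil r^{3/2}\rceil$;
- $r=s=\lceil d^{0.6}\rceil$;
- $r=d-\lceil d^{0.6}\rceil$ and $s=1$.

Apply the first case a bounded number of times, and then the other two. For a constant $L$, this gives $F_LF_L^\top\succeq d^{-C}I$.

**Step 4: Whitening.** When $N$ is a sufficiently large power of $d$, the top $d$ eigenvalues of $\hat G$ are at least $d^{-C}/2$. Hence $\|W\|_{\rm op}\le d^C$. Since $W^\top\hat GW=I$, the square matrix $F_LW$ is within $d^C/\sqrt N$ of an orthogonal matrix $O$. It follows that $\|\tilde T_j-(O^\top)^{\otimes j}T_j\|\le d^C/\sqrt N$. ∎

### C. Proof of Theorem 3.2

Suppose first that $g$ is given. By equivariance, take $R_i=I$. Write $T=T_k$. Condition on the decoders and on step 1 of Algorithm 3, assuming (4) and the conclusions of Lemmas A.1 and A.2.

**Step 1: The initial matrix.** By Lemma A.2,
$$\operatorname{tr}\Pi(\hat vv^\top)=\sum_b\langle\hat P_b\hat v,P_bv\rangle=1+o(1),\qquad\|\Pi(\hat vv^\top)\|^2=\sum_b\|\hat P_b\hat v\|^2\|P_bv\|^2\le \frac CB.$$
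Thus $\mu:=\operatorname{tr}M_0\ge c\sqrt B\ge d^c$. The map $\Pi$ is an orthogonal projection, and $u=\Pi(I)/\sqrt d$ has norm $1-o(1)$. For $M\in\operatorname{range}\Pi$ we have $\operatorname{tr}M=\sqrt d\,\langle M,u\rangle$.

**Step 2: The mean of $\mathcal L$.** Apply (7) to unit matrices $M,M'\in\operatorname{range}\Pi$. The identity permutation contributes $\mu^{k-2}\operatorname{tr}M\operatorname{tr}M'/k!$ to $\Theta$. Other permutations fixing the first two positions contribute $O(d\mu^{k-4})$. The remaining ones contribute $O(\sqrt d\,\mu^{k-2})$. Since $\ell^{k+1}=o(\mu)$, in operator norm
$$\mathbb E\mathcal L=\frac{d\mu^{k-2}}{k!}\big(uu^\top+o(1)\big).\tag{10}$$

**Step 3: The noise in $\mathcal L$.** The matrices $\hat u_au_{a'}^\top$, for eigenvectors in the same band, form an orthonormal basis $(E_\nu)$ of $\operatorname{range}\Pi$. With $w=Cd/B$, this basis has at most $wd$ elements, and
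$$\sum_\nu E_\nu^\top E_\nu=\sum_b\operatorname{rank}(\hat P_b)\,P_b\preceq wI .$$
Consider the single-sample form $\Xi(M,M')=y\langle h_k(x),(M\otimes M'\otimes M_0^{\otimes(k-2)})T\rangle$. For unit $M$, (4) and (6) give
$$\mathbb E\sum_\nu\Xi(M,E_\nu)^2\le Cw\,\|(M\otimes I\otimes M_0^{\otimes(k-2)})T\|^2\le Cwd .$$
So $\|\mathbb E\Xi^2\|_{\rm op}\le Cwd$ and $\mathbb E\|\Xi\|^2\le C(wd)^2$. By (F1) with $p$ of order $\ell$, also $\mathbb E\max_s\|\Xi_s\|^2\le\ell^C(wd)^2$.

The batch size $m$ exceeds $wd$, so (F2) yields
$$\mathbb E\|\mathcal L-\mathbb E\mathcal L\|_{\rm op}\le\ell^Cd^{k/2}\sqrt{wd/m}.$$
The squared ratio of this bound to $d\mu^{k-2}$ is at most
$$\frac{\ell^Cd^k}{mB^{k-1}}\le\frac{\ell^{C'}n_*}m,$$
which tends to zero when $C_2$ is large. By (10), whp $|\langle M_1,u\rangle|=1-o(1)$. That is, $|\operatorname{tr}M_1|=(1-o(1))\sqrt d$.

**Step 4: Refinement.** Condition also on $M_1$. Separating the permutations that fix the first position gives, for unit $M$,
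$$\Theta(M,M_1,\dots,M_1)=\alpha\operatorname{tr}M+O(d^{(k-2)/2}),\qquad\alpha=(1+o(1))\frac{(\operatorname{tr}M_1)^{k-1}}{k!}.$$
Here $|\alpha|\asymp d^{(k-1)/2}\ge d$, so (7) gives $\|\mathbb EM_2/\alpha-I\|\le C\ell^{k+1}$. Applying (4) and (6) to the $d^2$ matrix units, and to $M_0$, gives
$$\mathbb E\|M_2-\mathbb EM_2\|^2\le Cd^{k+2}/n,\qquad\operatorname{Var}\langle M_2,M_0\rangle\le Cd^{k+1}/n .$$
Hence $\langle M_2,M_0\rangle/\alpha=\mu+O_P(\ell^{k+1})$, which is positive whp. On that event, $\hat R_i$ is an orthogonal matrix nearest to $M_2/\alpha$. Therefore
$$\|\hat R_i-I\|^2\le4\|M_2/\alpha-I\|^2=O_P(d^3/n+\ell^{2k+2}).\tag{11}$$

**Step 5: Prediction.** By (4), degrees one and two contribute squared error $O_P(d^2/n)$. The concept shift in the other degrees contributes $O_P(\delta^2)$. For $j\ge3$, telescoping and (6) give
$$\|\hat R_i^{\otimes j}T_j-T_j\|\le j\,\|((\hat R_i-I)\otimes I^{\otimes(j-1)})T_j\|\le Cd^{(j-1)/2}\|\hat R_i-I\|.$$
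With (11), this proves the theorem when $g$ is given.

**Step 6: The estimated decoder.** Theorem 3.1 applies because $n_*\ge d^{7/3}\ge d^{2+\varepsilon}$. Replacing every $T_j$ by $(O^\top)^{\otimes j}T_j$ changes $\hat R_i$ to $\hat R_iO$ and leaves $\hat f_i$ unchanged, for any $O$. It remains to compare two runs on the same data whose decoders differ by $d^{-\gamma}$.

Whp no eigenvalue of $A$ is within $d^{-3}$ of a band endpoint. Each $P_b$ then changes by at most $d^{C-\gamma}$. Also whp, all tensors involved have norm at most $d^C$, and
$$\|\Pi(\hat vv^\top)\|\ge\frac1{2\sqrt d},\qquad|\langle M_2,M_0\rangle|\ge1 .$$
By Steps 2 and 3, the form $\mathcal L(\Pi\cdot,\Pi\cdot)$ has top spectral gap at least one. Consequently $M_0$, the eigenvector $M_1$ up to sign, and the sign-corrected $M_2$ each change by at most $d^{C-\gamma}$. For large $\gamma$, this affects neither (11) nor Step 5. ∎

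### D. Proof of Theorem 3.3

Let $\zeta>0$ be a small constant, to be chosen at the end, and let $D\le d^{\zeta/2}$. In this section $\sigma^2=1/B_*$. We may assume $\mathbb E\|\hat M\|^2<\infty$.

**Step 1: Additional information.** Let $X$ denote the inputs. Give the estimator
$$RT_1,\qquad Y=RAR^\top+\sigma Z,\qquad y^\circ=\sum_{j\ge k}H_jR^{\otimes j}T_j+\frac\tau{\sqrt2}\xi^\circ,$$
where $Z$ is an independent GOE matrix and $\xi^\circ$ is an independent standard Gaussian vector. The labels can be generated by adding independent Gaussian noise to $H_1RT_1+\sqrt{d/2}\,H_2Y+y^\circ$, provided that
$$\sigma^2H_2H_2^\top\preceq\tfrac{\tau^2}2I+\delta^2H_2H_2^\top .\tag{12}$$
If $B_*=\delta^{-2}$, this always holds. Otherwise $n\le d^{2-\varepsilon}B_*$, and it holds whp by (5). We generate the labels in this way whenever (12) holds.

Let $J=\lceil C_3B_*\rceil$, with $C_3$ large. Partition $[-2,2]$ into intervals $I_1,\dots,I_J$ at the points $2\cos(\pi b/J)$, and let $I_0$ be the complement. Let $E_b$ be the corresponding spectral subspaces of $A$, with dimensions $w_b$.

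Write $R=R_0Q$. Here $Q=\bigoplus_bQ_b$ is uniform on $\prod_bO(E_b)$, and $R_0$ is an independent uniform element of $O(d)$. Reveal $R_0$, and rotate the data and the estimator accordingly. We may then take $R=Q$.

Let $\mathcal G$ consist of $R_0,T_1,A,QT_1,Y$ and the auxiliary randomness used for the labels and by the estimator. The off-diagonal blocks of $Y$ are pure noise. Given $\mathcal G$, the $Q_b$ are therefore independent of one another, and of $X$ and $(T_3,\dots,T_K)$.

**Step 2: Little is known inside a block.** Put $\Lambda=2d^\zeta$. We show that whp over $\mathcal G$, two independent posterior draws satisfy
$$\|\langle Q_b,Q_b'\rangle\|_{L^p}\le\Lambda\qquad\text{for all }b\text{ and all }1\le p\le d^\zeta.\tag{13}$$
This is immediate when $w_b\le\Lambda$, which by (F3) includes $b=0$.

Suppose that $w=w_b>\Lambda$. The substitution $x=2\cos\varphi$ and Cauchy–Schwarz give $\mathrm{sc}(I_b)\ge J|I_b|^2/(2\pi^2)$. By (F3), $d\,\mathrm{sc}(I_b)\le2w$, so
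$$|I_b|\le2\pi\sqrt{w/(dJ)}.$$
Subtract the midpoint of $I_b$, times the identity, from the diagonal blocks of $A$ and $Y$. Call the results $A_b$ and $Y_b$. Then $\|A_b\|_{\rm op}\le|I_b|$. Whp, for all such blocks, $\|Y_b\|_{\rm op}\le|I_b|+3\sigma\sqrt{w/d}$. For large $C_3$, it follows that
$$\chi:=\frac d{\sigma^2}\|A_b\|_{\rm op}\|Y_b\|_{\rm op}\le w\Big(\frac{4\pi^2}{C_3}+\frac{6\pi}{\sqrt{C_3}}\Big)\le\frac w{100}.$$

The image of one vector under $Q_b$ is known. In suitable bases, $Q_b=1\oplus V$ with $V\in O(w-1)$. Up to a constant, the posterior log-density is
$$\frac d{2\sigma^2}\operatorname{tr}(Y_bQ_bA_bQ_b^\top)=\text{const}+\lambda(V)+\frac d{2\sigma^2}\operatorname{tr}(Y'VA'V^\top),$$
where $A',Y'$ are principal submatrices and $\lambda$ is linear with $|\lambda|\le\chi$.

Fix a component of $O(w-1)$. Let $\nu$ be the posterior on it, and let $\nu_0$ be the probability measure obtained by omitting $\lambda$. Along a unit-speed geodesic, the second derivative of either log-density is given by a double commutator and is at most $2\chi$. Thus (F4) holds with $\varrho=w/8$. Under either measure,
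$$\mathbb Ee^{\langle M,V-\mathbb EV\rangle}\le e^{4\|M\|^2/w}\qquad\text{for all }M.\tag{14}$$

The measure $\nu_0$ is invariant under changing the signs of any two eigenvectors of $A'$, so its mean is zero. Also $d\nu/d\nu_0\le e^{2\chi}\le e^w$. With $\bar V=\mathbb E_\nu V$, Jensen's inequality and (14) give
$$e^{t\|\bar V\|^2}\le\mathbb E_\nu e^{t\langle\bar V,V\rangle}\le e^{w+4t^2\|\bar V\|^2/w}.$$
Taking $t=w/8$ shows that $\|\bar V\|\le4$.

Now condition on the components of two independent draws and write
$$\langle V,V'\rangle=\langle V-\bar V,V'\rangle+\langle\bar V,V'-\bar V'\rangle+\langle\bar V,\bar V'\rangle .$$
Since $\|V'\|^2\le w$, (14) bounds the $L^p$ norm of this sum by $C\sqrt p$. This proves (13).

**Step 3: Reduction to cumulants.** Condition on $(\mathcal G,X)$. Put
$$T=(T_3,\dots,T_K),\quad H=(H_3,\dots,H_K),\quad\Sigma=HH^\top+\tfrac{\tau^2}2I,\quad\eta=\Sigma^{-1/2}y^\circ .$$
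Given $Q$, the vectors $T$ and $\eta$ are jointly Gaussian and each is standard. Their cross-covariance is
$$C_Q=\Sigma^{-1/2}H\bigoplus_jQ^{\otimes j}.$$
Since $n\le d^k$, (5) gives $\|H\|_{\rm op}^2\le\ell^2$ whp. Then the joint covariance is at least $(1-\|C_Q\|_{\rm op})I\succeq\ell^{-3}I$. Let $\mathcal E$ be the event on which this bound, (12) and (13) all hold. It is determined by $(\mathcal G,X)$ and has probability $1-o(1)$.

On $\mathcal E$, each entry $\psi$ of $\hat M$ is a function of $(T,\eta)$ that has degree at most $D$ in one of the two arguments. Suppose first that it is a polynomial in both. Let
$$\mathcal D_Q=\sum_{s,a}(C_Q)_{sa}\,\partial_{\eta_s}\partial_{T_a}.$$
Wick's formula gives $\mathbb E[\psi\mid Q]=\mathbb E_0[e^{\mathcal D_Q}\psi]$, where $\mathbb E_0$ treats $T$ and $\eta$ as independent.

These operators commute. Let $\phi$ be an entry of $Q$, and let $\kappa$ denote joint cumulants under the posterior of $Q$. Differentiating the formal series $\log\mathbb Ee^{t\phi+\mathcal D_Q}$ at $t=0$ gives
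$$\mathbb E[\phi e^{\mathcal D_Q}]=\Big(\sum_{m\ge0}\frac{\kappa(\phi,\mathcal D_Q,\dots,\mathcal D_Q)}{m!}\Big)\mathbb Ee^{\mathcal D_Q},$$
with $m$ copies of $\mathcal D_Q$ in the $m$th term. Each copy lowers the degree in both arguments. Hence
$$\mathbb E[\phi\psi]=\sum_{m=0}^D\frac1{m!}\,\mathbb E\big[\kappa(\phi,\mathcal D_Q,\dots,\mathcal D_Q)\psi\big].$$

Given $Q$, whiten $(T,\eta)$ and apply Bessel's inequality to the Hermite expansion of $\psi$. After averaging over $Q$, this gives
$$\|\mathbb E\nabla^{2m}\psi\|\le\sqrt{(2m)!}\;\ell^{3m}\|\psi\|_{L^2}.$$
Use $\sqrt{(2m)!}\le2^mm!$ and sum over entries by Cauchy–Schwarz. With $\kappa_m=\kappa(Q,C_Q,\dots,C_Q)$, we obtain on $\mathcal E$
$$\big|\mathbb E[\langle\hat M,Q\rangle\mid\mathcal G,X]\big|\le\mathbb E[\|\hat M\|^2\mid\mathcal G,X]^{1/2}\sum_{m=0}^D(2\ell^3)^m\|\kappa_m\|.\tag{15}$$
This extends to arbitrary coefficient functions by $L^2$ approximation. First restrict to a set of the unrestricted argument on which the coefficients are bounded. Then approximate the coefficients by polynomials in Gaussian $L^4$.

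**Step 4: Bounding the cumulants.** Fix $\mathcal G$ satisfying (13), and average over all $X$. Since $\Sigma\succeq\tau^2I/2$,
$$\|\kappa_m\|^2\le C^m\sum_{s_1,\dots,s_m\le n}\ \sum_{k\le j_1,\dots,j_m\le K}d^{-\sum_lj_l}\,\Big\|\kappa\big(Q,(Q^\top)^{\otimes j_1}h_{j_1}(x_{s_1}),\dots,(Q^\top)^{\otimes j_m}h_{j_m}(x_{s_m})\big)\Big\|^2 .$$
Call the $p=1+\sum_lj_l\le d^\zeta$ occurrences of $Q$ *legs*. Expand each leg as $\sum_bQ_b$, so that it receives a block label. Different labelings give orthogonal tensors.

Join two arguments of the cumulant when they share a label. The blocks are independent, so a labeling contributes zero unless this graph is connected.

Fix a connected labeling and make two expansions:

- Write the cumulant as a signed sum of products of moments. Represent each product as a single expectation, using independent copies of $Q$. Let $Q_e$ denote the block of the copy used by leg $e$.
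- Apply Wick's product formula to the Hermite tensors. This gives a sum over partial matchings of their legs. Matched legs belong to different arguments with the same sample index.

The absolute values of the coefficients in these expansions sum to at most $p^{Cp}$. Each term is the tensor
$$\mathcal K=\mathbb E\Big[\bigotimes_{e\text{ unmatched}}Q_e\ \otimes\bigotimes_{\{e,e'\}\text{ matched}}Q_e^\top Q_{e'}\Big]$$
contracted with a Wick product of at most $p$ input vectors. Its second moment over $X$ is at most $p!\,\|\mathcal K\|^2$.

A matched pair gives zero unless its labels agree. If both equal $b$, it gives a matrix of squared norm $w_b$. Write $\|\mathcal K\|^2$ as the expected inner product of two independent copies of the integrand. Hölder's inequality and (13) then give
$$\|\mathcal K\|^2\le\Lambda^p\prod_{\{e,e'\}\text{ matched}}w_{b_e}\mathbf 1\{b_e=b_{e'}\}.\tag{16}$$

We next sum the product in (16) over connected labelings, for a fixed matching. Call one of the last $m$ arguments *single* if its sample index occurs only once. All legs of a single argument are unmatched.

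Choose a spanning tree rooted at the first argument, $Q$. Every single argument has a leg whose label equals that of a leg of its parent. There are at most $p^{2m}$ ways to record these pairs of legs. Given the record, one label of each single argument is determined by the remaining labels.

Put $J_1=J+1$. Each remaining unmatched leg contributes a factor $J_1$, and each matched pair contributes $\sum_bw_b=d$. The sum is therefore at most
$$p^{2m}J_1\prod_{l\text{ single}}J_1^{\,j_l-1}\prod_{l\text{ not single}}\max\{J_1,\sqrt d\}^{j_l}.$$

Finally, sum over the sample indices. There are at most $m^m$ patterns of equalities among them. Within a pattern, each single argument contributes at most $n$ choices, and each other argument at most $\sqrt n$. Including its weight $d^{-j_l}$, every argument thus contributes at most
$$\vartheta=\max\Big\{\frac{nJ_1^{k-1}}{d^k},\ \sqrt n\Big(\frac{J_1}d\Big)^k,\ \frac{\sqrt n}{d^{k/2}}\Big\},$$
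where we used $J_1\le d$ and $j_l\ge k$. We have
$$n\le d^{k-\varepsilon}B_*^{1-k},\qquad J_1\le CB_*,\qquad1\le B_*^{k+1}\le d^k,$$
so $\vartheta\le Cd^{-\varepsilon/2}$. Altogether,
$$\mathbb E_X\|\kappa_m\|^2\le J_1\,d^{C\zeta(m+1)-\varepsilon m/2},\tag{17}$$
with $C$ independent of $\zeta$.

**Step 5: Conclusion.** Choose $\zeta$ so that $C\zeta<\min\{\varepsilon/4,1/k\}$. By (17),
$$\sum_{m\le D}(2\ell^3)^m\big(\mathbb E_X\|\kappa_m\|^2\big)^{1/2}\le2\big(J_1d^{1/k}\big)^{1/2}=o(\sqrt d).$$
Use (15) on $\mathcal E$. On its complement, use Cauchy–Schwarz and $\|R\|^2=d$. This gives
$$|\mathbb E\langle\hat M,R\rangle|\le o(1)\,\big(d\,\mathbb E\|\hat M\|^2\big)^{1/2},$$
uniformly over the estimators considered. Expanding $\mathbb E\|\hat M-R\|^2$ proves the theorem. ∎
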